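\documentclass[aps,amsmath,amssymb,nofootinbib,onecolumn]{revtex4}

\newcommand{\E}{\mathcal{E}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\m}[1]{\langle #1 \rangle}
\newcommand{\Tintx}{\frac{1}{T}\int_0^T dx\,}
\newcommand{\gamp}{\gamma^\phi}
\newcommand{\game}{\gamma^E}
\newcommand{\cov}{\operatorname{cov}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Equilibrium Moments for Spike-Timing Dependent Plasticity: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short, self-contained proof is given of the result of Williams, Leen, and Roberts on equilibrium weight fluctuations under spike-timing dependent plasticity (STDP), in a model of negative image formation in electric fish. Their recurrence relations for the moments are the binomial expansion of the statement that one step leaves an equilibrium unchanged. At every order the leading part of the relations is the same operator, the derivative along the mean drift. Its spectrum decides exactly when the relations determine the moments, and its inverse gives all the central moments, including the covariance. For homogeneous parameters the closed form follows from Parseval's identity. No characteristic functions or theorems on matrix equations are used. The two approximations in the original derivation are replaced by inequalities, and a missing term in the variance of the uniform mode is restored.
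\end{abstract}

\maketitle

\section{Introduction}\label{sec.intro}

At many synapses, the change in strength caused by a presynaptic and a postsynaptic spike depends on the interval between them \cite{Markram97,Bell97,Bi98}. Spike times are noisy, so a weight subject to such \emph{spike-timing dependent plasticity} (STDP) goes on fluctuating after its mean has settled. These fluctuations have often been studied in the Fokker-Planck approximation \cite{vanRossum00,Rubin01}.

In the electrosensory lobe of mormyrid fish, STDP builds a negative image which cancels the sensory effect of the animal's own electric discharge \cite{Bell97}. Stability of the mean image was analyzed in \cite{Roberts00,Williams03}. How well the cancellation works depends also on the spread of the weights about their mean.

Williams, Leen, and Roberts \cite{WLR} calculated this spread by treating the weights as a random walk. They assume an equilibrium in which the membrane potential is \emph{confined} to the linear range of the postsynaptic gain, exactly or up to a negligible error. Their main result has four parts:
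\begin{enumerate}
\item[(I)] The moments obey explicit recurrence relations, whatever the postsynaptic potential functions and learning rules.
\item[(II)] Generically, these relations determine all the moments, one order at a time.
\item[(III)] The mean solves a linear system and the covariance solves a Lyapunov equation. The solution of the latter is positive definite precisely when the drift matrix is stable, and is then given by a matrix integral.
\item[(IV)] For homogeneous parameters, the covariances of the weights and of the potential have closed forms.
\end{enumerate}
For (I) they Fourier transform the master equation, obtain a partial differential equation for the characteristic function, and match coefficients in products of multivariate Taylor series. Part (II) rests on an assertion that the coefficients satisfy no polynomial relations. Part (III) invokes the inertia theorem of Ostrowski and Schneider \cite{OS} and a theorem of Heinz \cite{Heinz}, and (IV) uses the theory of circulant matrices.

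Here we prove (I) by the binomial theorem, and obtain (II) and (III) together from one first-order operator $A$. Part (IV) is then a substitution. The individual devices are known. Computing moments from jump moments is classical \cite{vanKampen}. Adrian \cite{Adrian} derived closed moment recurrences for STDP with polynomial jump moments, starting from the Kramers-Moyal expansion. Closest to our first step is Yaida's use of one-step stationarity for stochastic gradient descent \cite{Yaida}. Triangularity in the degree underlies the theory of polynomial processes \cite{CKT,ABZ}. Inverting $A$ by integration along the mean flow goes back to Lyapunov, and is used in Stein's method for mean-field models \cite{Ying,Gast}; related integral recursions are known for branching processes \cite{BLP}. Our contribution is to reduce all of (I)--(IV) to these few steps, with the errors controlled.

Sections \ref{sec.walks}--\ref{sec.dynamics} set up the notation and the walk, and Section \ref{sec.one} shows the idea for one weight. Parts (I)--(III) are proved, and stated precisely, in Section \ref{sec.mult}, and part (IV) in Section \ref{sec.hom}. That completes the proof. We then discuss dense spacing and the confinement hypothesis, and give two examples in Section \ref{sec.examples}.

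\section{Random Walks and Equilibrium Averages}\label{sec.walks}

Consider a Markov chain on $\mathbb{R}^N$ which moves from $w$ to $w+\Delta$, with $\Delta$ bounded. Let $\m{\cdot}$ denote the average when $w$ is drawn from a distribution $P$ and one step is then taken from $w$. If $P$ is an equilibrium, $w+\Delta$ is distributed like $w$. Hence
\begin{equation}\label{stat}
\m{g(w+\Delta)}=\m{g(w)}
\end{equation}
for every polynomial $g$ of degree at most $\mu$, provided $P$ has finite moments of order $\mu$.

For a vector $q$ of nonnegative integers we write $w^q=\prod_i w_i^{q_i}$, $|q|=\sum_i q_i$, and $\binom{q}{s}=\prod_i\binom{q_i}{s_i}$. A \emph{form} is a homogeneous polynomial. A matrix $C$ is \emph{stable} if all its eigenvalues have positive real part, so that $e^{-tC}$ decays exponentially as $t\to\infty$. Inequalities between symmetric matrices refer to their quadratic forms.

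\section{Framework}\label{sec.framework}

In the model of \cite{WLR}, one postsynaptic cell receives a sensory input $\phi(x)$ of period $T$, and $N$ plastic inputs which each fire once per period. Its potential at time $x\in[0,T)$ is
\begin{equation}\label{U}
U(x)=\phi(x)+\E(x)\cdot w .
\end{equation}
Here $w$ is the vector of weights, and $\E_j(x)$ is the periodized postsynaptic potential (PSP) of input $j$, shifted to the firing time of that input. In each period the weights change by a nonassociative amount $\alpha\in\mathbb{R}^N$. If the cell spikes at time $x$ they change by a further amount $\L(x)\in\mathbb{R}^N$, given by the learning rule. We require only that $\phi$, $\E$, and $\L$ be bounded and measurable.

The cell spikes at most once per period, with probability density $f(U(x))/T$. The gain used in \cite{WLR} is the linear function
\begin{equation}\label{ell}
\ell(u)=\frac12\Bigl(1+\frac{u-\theta}{V}\Bigr),\qquad V>0,
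\end{equation}
clipped to $[0,1]$.\footnote{We follow the normalization in the recurrence coefficients of \cite{WLR}. The displayed definition of the gain there has an extra factor $1/T$, and the opposite sign of $\theta$ in its breakpoints. All comparisons refer to the arXiv version.} We allow any measurable $f:\mathbb{R}\to[0,1]$, and measure the failure of confinement by
\begin{equation}\label{eps}
\eps_\mu=\Bigl\langle (1+|w|)^{\mu-1}\,\Tintx \bigl|f(U(x))-\ell(U(x))\bigr|\Bigr\rangle .
\end{equation}
Confinement is exact when $\eps_\mu=0$, and the tails are negligible when $\eps_\mu$ is small.

\section{Weight Dynamics}\label{sec.dynamics}

The step $\Delta$ equals $\alpha+\L(x)$ with density $f(U(x))/T$, and equals $\alpha$ with the remaining probability. Let $B$ bound the lengths of all these vectors, and put $\eta_s(x)=(\alpha+\L(x))^s-\alpha^s$. Given $w$, the mean of $\Delta^s$ is
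\begin{equation}\label{jump}
\alpha^s+\Tintx f(U(x))\,\eta_s(x)
=\gamp_s+\game_s\cdot w+\Tintx (f-\ell)(U(x))\,\eta_s(x),
\end{equation}
where
\[
\gamp_s=\alpha^s+\Tintx \ell(\phi(x))\,\eta_s(x),\qquad
\game_s=\frac{1}{2V}\,\Tintx \E(x)\,\eta_s(x).
\]
Under exact confinement the last term of Eq.~\eqref{jump} is absent, and so
\begin{equation}\label{rule}
\m{w^r\Delta^s}=\m{w^r(\gamp_s+\game_s\cdot w)} .
\end{equation}
The $N$ affine functions $\gamp_s+\game_s\cdot w$ with $|s|=1$ make up the mean step $d-Cw$, where
\begin{equation}\label{Cd}
C=-\frac{1}{2V}\,\Tintx \L(x)\E(x)^T,\qquad
d=\alpha+\Tintx \ell(\phi(x))\L(x).
\end{equation}

\section{One Weight}\label{sec.one}

As an illustration, take $N=1$, $C\ne0$, and an exactly confined equilibrium. Equation \eqref{stat} with $g=w$ gives $C\m{w}=d$. Put $y=w-\m{w}$ and $M_\mu=\m{y^\mu}$, and write $\gamp_n+\game_nw=a_n+b_ny$, so that $a_1=0$ and $b_1=-C$. Expanding $\m{(y+\Delta)^\mu}=\m{y^\mu}$ gives
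\begin{equation}\label{one}
\mu C M_\mu=\sum_{n=2}^{\mu}\binom{\mu}{n}\bigl(a_nM_{\mu-n}+b_nM_{\mu-n+1}\bigr).
\end{equation}
The left side comes from the term linear in $\Delta$, and the right side contains only lower moments. In particular,
\[
M_2=\frac{a_2}{2C},\qquad
M_3=\frac{a_3+3b_2M_2}{3C},\qquad
M_4=3M_2^2+\frac{a_4+4b_3M_2+6b_2M_3}{4C}.
\]
If all steps are multiplied by $\lambda$, then $a_n$ and $b_n$ are multiplied by $\lambda^n$. These formulas therefore give skew $O(\lambda^{1/2})$ and kurtosis $3+O(\lambda)$ when $M_2>0$, as in \cite{WLR}.

\section{Multiple Weights}\label{sec.mult}

Now let $N$ be arbitrary and $|q|=\mu\ge1$. Expand $\m{(w+\Delta)^q}-\m{w^q}=0$ by the binomial theorem and apply Eq.~\eqref{rule}. The result is
\begin{equation}\label{rec}
\sum_{0\ne s\le q}\binom{q}{s}\Bigl[\gamp_s\m{w^{q-s}}+\game_s\cdot\m{w^{q-s}\,w}\Bigr]=0 .
\end{equation}
After division by $\prod_i q_i!$, these are the recurrence relations of \cite{WLR}. If confinement is not exact, then by Eq.~\eqref{jump} each use of Eq.~\eqref{rule} is in error by at most $2B^{|s|}\eps_\mu$. Since $\sum_s\binom{q}{s}B^{|s|}=(1+B)^\mu$, we have proved:

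\medskip\noindent
(I) \emph{The moments of any equilibrium with finite moments of order $\mu$ satisfy Eq.~\eqref{rec}, for $|q|=\mu$, with an error of at most $2(1+B)^\mu\eps_\mu$.}
\medskip

Moments of order $\mu$ enter Eq.~\eqref{rec} only through the terms with $|s|=1$. They contribute $-\m{Aw^q}$, where
\begin{equation}\label{A}
(Ag)(w)=Cw\cdot\nabla g(w).
\end{equation}
The coefficient matrix at order $\mu$ is thus the matrix of $-A$ on forms of degree $\mu$. Its eigenvalues are found as in the theory of normal forms \cite{Arnold}. Choose complex linear coordinates $z$ in which $C$ is lower triangular, with diagonal $\kappa=(\kappa_1,\ldots,\kappa_N)$. Then $Az^q$ equals $(q\cdot\kappa)z^q$ plus monomials with a smaller value of $\sum_i iq_i$. So $A$ is triangular too, and its eigenvalues are the numbers $q\cdot\kappa$.

None of these vanishes if $C$ is stable. The determinant at each order is therefore a nonzero polynomial in the entries of $C$, and is generically nonzero.\footnote{The same holds in terms of $(\E,\L)$. If $\L=-\E$ has linearly independent components, then $C$ is positive definite. On the segment joining any pair $(\E,\L)$ to this one, each determinant is a nonzero polynomial in one variable, and so has finitely many zeros.} When the blocks of orders $1,\ldots,\mu$ are invertible, so is the whole block triangular system up to order $\mu$. Applying its inverse to the errors in (I), and noting that $\eps_1\le\cdots\le\eps_\mu$, we obtain:

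\medskip\noindent
(II) \emph{The system \eqref{rec} for the moments of order $\mu$ is nonsingular if and only if no sum of $\mu$ eigenvalues of $C$, with repetition allowed, is zero. This is so at every order for stable $C$, and for generic $C$. If it is so at orders $1,\ldots,\mu$, there is a unique solution up to order $\mu$ with $\m{1}=1$. The moments of an equilibrium as in} (I) \emph{then differ from this solution by at most $K\eps_\mu$, where $K$ depends only on $\mu$ and the parameters of the model.}
\medskip

It remains to compute the solution. From now on $\m{\cdot}$ denotes a solution of Eq.~\eqref{rec} with $\m{1}=1$, extended by linearity and Eq.~\eqref{rule} to polynomials in $w$ and $\Delta$. Equations \eqref{stat} and \eqref{rule} then hold exactly, and we use nothing else. In particular, we do not assume that the solution comes from a probability distribution.

\subsection{Equilibrium Mean}

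For linear $g$, Eq.~\eqref{stat} says that $\m{\Delta}=0$, that is,
\begin{equation}\label{mean}
C\m{w}=d .
\end{equation}
The mean potential is $\m{U}(x)=\phi(x)+\E(x)\cdot\m{w}$. In terms of the mean gain $F(x)=\ell(\m{U}(x))$, Eq.~\eqref{mean} reads $\Tintx F\L=-\alpha$. The covariance of the step is therefore
\begin{equation}\label{D}
D=\m{\Delta\Delta^T}
=\alpha\alpha^T+\Tintx F\,\bigl(\alpha\L^T+\L\alpha^T+\L\L^T\bigr)
=\Tintx F\L\L^T-\alpha\alpha^T .
\end{equation}

\subsection{Equilibrium Variance}

Put $y=w-\m{w}$, so that the mean step is $-Cy$. For a form $g$ of degree $\mu\ge1$, let
\[
Rg=g(y+\Delta)-g(y)-\Delta\cdot\nabla g(y)
\]
be the Taylor remainder. Equations \eqref{stat} and \eqref{rule} give the analogue of Eq.~\eqref{one},
\begin{equation}\label{key}
\m{(Ag)(y)}=\m{Rg}.
\end{equation}
Each term of $Rg$ has degree at most $\mu-2$ in $y$, so the right side involves only moments of order less than $\mu$.

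For stable $C$ we can invert $A$ explicitly. Given a form $h$ of degree $\mu$, let $h_t(y)=h(e^{-tC}y)$. The chain rule gives $Ah_t=-\partial_th_t$, so $A^{-1}h=\int_0^\infty dt\,h_t$. Equation \eqref{key} then expresses every central moment through lower ones:
\begin{equation}\label{all}
\m{h(y)}=\int_0^\infty dt\,\m{Rh_t}.
\end{equation}

The remainder of a quadratic form $g$ is just $g(\Delta)$. Applied to the entries of $yy^T$, Eqs.~\eqref{key} and \eqref{all} thus say that the covariance $\Sigma=\m{yy^T}$ satisfies
\begin{align}
C\Sigma+\Sigma C^T&=D, \label{lyap}\\
\Sigma&=\int_0^\infty dt\,e^{-tC}De^{-tC^T}\qquad(C\text{ stable}). \label{int}
\end{align}

Suppose that $D>0$.\footnote{This is taken for granted in \cite{WLR}. It holds whenever $0<F<1$ and the components of $\L$ are linearly independent as functions modulo null sets. Indeed, Eq.~\eqref{D} and the Cauchy-Schwarz inequality give $v^TDv\ge\bigl(1-\Tintx F\bigr)\Tintx F\,(v\cdot\L)^2$.} If $C$ is stable, then $\Sigma>0$ by Eq.~\eqref{int}. Conversely, if $\Sigma>0$ and $C^Tv=\kappa_i v$ with $v\neq0$, then Eq.~\eqref{lyap} gives $2(\Re\kappa_i)\,v^*\Sigma v=v^*Dv>0$, so $\Re\kappa_i>0$. This is the usual argument for Lyapunov's criterion. Together with Eq.~\eqref{U}, we have proved:

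\medskip\noindent
(III) \emph{The mean and covariance of any solution of Eq.~\eqref{rec} satisfy Eqs.~\eqref{mean} and \eqref{lyap}, and $\cov(U(x),U(x'))=\E(x)^T\Sigma\,\E(x')$. For stable $C$, the covariance is given by Eq.~\eqref{int} and all central moments by Eq.~\eqref{all}. If $D>0$, then $\Sigma>0$ if and only if $C$ is stable.}
\medskip

The uniqueness condition for Eq.~\eqref{lyap} quoted in \cite{WLR}, that $C$ and $-C$ share no eigenvalue, is the case $\mu=2$ of (II).

\section{Multiple Weights, Homogeneous Parameters}\label{sec.hom}

Suppose now that the inputs are identical and fire at the evenly spaced times $x_j=(j-1)T/N$. Thus $\E_j(x)=E(x-x_j)$, $\L_j(x)=L(x-x_j)$, and $\alpha_j=\alpha_0$, where $E$ and $L$ have period $T$. With $k_p=2\pi p/T$, define
\[
\widehat L_p=\Tintx e^{ik_px}L(x),\qquad
[L,E]_n=\sum_{p\equiv n\ (\mathrm{mod}\ N)}\widehat L_p\,\overline{\widehat E_p},\qquad
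(\Pi_n)_{jl}=\frac1N\,e^{ik_n(x_j-x_l)} ,
\]
and similarly $\widehat E_p$ and $[L,L]_n$. The index $n$ runs over residues modulo $N$. The $\Pi_n$ are the orthogonal projections onto the discrete Fourier modes; they annihilate one another and sum to $I$. By Parseval's identity,
\[
\Tintx L(x-x_j)E(x-x_l)=\sum_{p\in\mathbb{Z}}\widehat L_p\overline{\widehat E_p}\,e^{ik_p(x_j-x_l)}
=N\sum_n[L,E]_n(\Pi_n)_{jl}.
\]
Hence, with a constant $F_0$ in place of $F(x)$ in Eq.~\eqref{D},
\[
C=-\frac{N}{2V}\sum_n[L,E]_n\Pi_n,\qquad
D=N\sum_n\bigl(F_0[L,L]_n-\alpha_0^2\delta_{n0}\bigr)\Pi_n .
\]
Since $C^T=C^*$, Eq.~\eqref{int} reduces to one scalar exponential integral for each $n$. Its value is
\begin{equation}\label{closed}
\Sigma(F_0)=\sum_n\sigma_n\Pi_n,\qquad
\sigma_n=-V\,\frac{F_0[L,L]_n-\alpha_0^2\delta_{n0}}{\Re\,[L,E]_n}.
\end{equation}
In a negative image state $F(x)$ is only approximately constant. But the last expression in Eq.~\eqref{D} is monotone in $F$, and Eq.~\eqref{int} is monotone in $D$. This proves:

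\medskip\noindent
(IV) \emph{For homogeneous parameters, $C$ is stable if and only if $\Re\,[L,E]_n<0$ for all $n$. In that case, $F_-\le F(x)\le F_+$ implies $\Sigma(F_-)\le\Sigma\le\Sigma(F_+)$. In particular, if $F(x)\equiv F_0$, then}
\begin{equation}\label{covs}
\cov(w_j,w_l)=\frac1N\sum_n\sigma_ne^{ik_n(x_j-x_l)},\qquad
\cov(U(x),U(x'))=\frac1N\sum_n\sigma_n\,e_n(x)\,\overline{e_n(x')},
\end{equation}
\emph{where $e_n(x)=\sum_je^{ik_nx_j}E(x-x_j)$.}
\medskip

For $n\ne0$, the $\sigma_n$ are the eigenvalues found in \cite{WLR}. The term $\alpha_0^2$ in $\sigma_0$ is dropped there, on the ground that a constant matrix does not affect the spectrum of a circulant. In fact it shifts the eigenvalue of the uniform vector, and Section \ref{sec.examples} confirms that the term is needed. The factor $1/N$ in Eq.~\eqref{covs}, which normalizes the eigenvectors, is also absent in \cite{WLR}.

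\subsection{Dense Spacing Limit}

Let $F\equiv F_0\in(0,1)$, so that $\alpha_0=-F_0\widehat L_0$. The series $\sum_p\widehat L_p\overline{\widehat E_p}$ and $\sum_p|\widehat L_p|^2$ converge absolutely. For a fixed integer $n$, only the term $p=n$ of each bracket therefore survives as $N\to\infty$, and
\begin{equation}\label{dense}
\sigma_n\to-F_0V\,(1-F_0\delta_{n0})\,\frac{|\widehat L_n|^2}{\Re\,\bigl(\widehat L_n\overline{\widehat E_n}\bigr)},
\end{equation}
provided the denominator is nonzero.

If $L=cE$ and $C$ is stable, no limit is needed. With $\rho=\widehat E_0^{\,2}/[E,E]_0\in[0,1]$, Eq.~\eqref{closed} becomes
\[
\Sigma=-F_0Vc\,\bigl(I-F_0\rho\,\Pi_0\bigr).
\]
Any two distinct weights then have correlation $-F_0\rho/(N-F_0\rho)$. This tends to zero as the spacing becomes dense, which is the decorrelation noted in \cite{WLR}.

\subsection{Confinement}

This subsection concerns the hypothesis of (I)--(IV). It plays no part in their proof, and does not require homogeneous parameters.

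Exact confinement is very restrictive, which is why we kept $\eps_\mu$. Suppose that $\alpha\ne0$ and that the components of $\E$ are linearly independent. The set of $w$ for which $f(U(x))=\ell(U(x))$ almost everywhere is then bounded, and a spike is certain at no more than one of its points. A run of silent periods moves $w$ in the direction $\alpha$, and so has a positive probability of leaving the set unless it meets that point. An exactly confined equilibrium therefore lies on a line.

Approximate confinement comes from slow learning. Suppose that $f$ is the clipped gain, $C$ is stable, and $\sup_x|\m{U}(x)-\theta|<V$. Multiplying $\alpha$ and $\L$ by $\lambda\in(0,1]$ leaves $\m{w}$ unchanged and multiplies $\Sigma$ by $\lambda$. This is the consistency check made in \cite{WLR}. A standard Lyapunov function estimate turns it into a statement about the walk itself.

Let $C$ and $A$ refer to $\lambda=1$, and let $Q=A^{-1}|y|^2=\int_0^\infty dt\,|e^{-tC}y|^2$, a positive definite quadratic form. Choose $b>0$ so that $U$ lies in the linear range whenever $Q\le b$. On this ellipsoid, for any integer $p\ge1$, the mean change of $Q^p$ in one step is at most
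\[
-p\lambda\,Q^{p-1}|y|^2+K_p\lambda^2(|y|+\lambda)^{2p-2}\le K_p'\lambda^{p+1}.
\]
The left side comes from Taylor's theorem. For the inequality, put $y=\sqrt\lambda\,z$ and observe that $K_p(|z|+1)^{2p-2}-pQ(z)^{p-1}|z|^2$ is bounded above. Now start the walk at $y=0$ and sum up to the first exit from the ellipsoid. The probability of an exit within $n$ steps is at most $K_p'n\lambda^{p+1}/b^p$. For $n=\lceil\lambda^{-m}\rceil$, with $m\geq2$ fixed, this vanishes faster than any power of $\lambda$.

Let $P$ be the distribution of $w$ averaged over steps $0,\ldots,n-1$. Since $|y|\le Bn$ throughout, $\eps_\mu$ for $P$ also vanishes faster than any power of $\lambda$, and the mean of any polynomial $g$ at step $n$ stays bounded. The difference between the two sides of Eq.~\eqref{stat} telescopes, and so is $O(1/n)$. By the proof of (I), the moments of $P$ satisfy Eq.~\eqref{rec} up to $O(\lambda^m)$. After division by $\lambda$, that system has fixed invertible diagonal blocks and bounded coefficients. Hence \emph{the moments of the walk, averaged over its first $\lceil\lambda^{-m}\rceil$ steps, agree with the solution of Eq.~\eqref{rec} to within $O(\lambda^{m-1})$.}

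\section{Examples}\label{sec.examples}

The first example is exactly solvable. Take the clipped gain, $N=1$, $E\equiv1$, $\phi\equiv\theta$, $L\equiv-2\alpha_0$, and $V=J\alpha_0$, with $\alpha_0>0$ and $J$ a positive integer. On the states $w=(j-J)\alpha_0$, $0\le j\le2J$, the index $j$ falls by one with probability $j/(2J)$ and otherwise rises by one. This is the Ehrenfest urn with $2J$ balls. Its binomial equilibrium is exactly confined, and $w$ has variance $J\alpha_0^2/2$. Equation \eqref{closed}, with $F_0=1/2$, gives
\[
\sigma_0=-V\,\frac{2\alpha_0^2-\alpha_0^2}{-2\alpha_0}=\frac{J\alpha_0^2}{2},
\]
in agreement. Without the term $\alpha_0^2\delta_{n0}$ the answer would be twice too large.

The second example is the biological one of \cite{WLR}. Let $E$ and $L$ be the periodizations of the alpha functions $\tau_E^{-2}xe^{-x/\tau_E}$ and $-\lambda\tau_L^{-2}xe^{-x/\tau_L}$, supported on $x\ge0$. Then $T\widehat E_n=(1-ik_n\tau_E)^{-2}$ and $T\widehat L_n=-\lambda(1-ik_n\tau_L)^{-2}$, and the limit in Eq.~\eqref{dense} is
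\[
\lambda F_0V\,(1-F_0\delta_{n0})\,
\frac{(1+k_n^2\tau_E^2)^2}{(1+k_n^2\tau_E\tau_L)^2-k_n^2(\tau_L-\tau_E)^2}.
\]
The denominator is positive for all real wavenumbers exactly when $(\tau_L-\tau_E)^2<4\tau_E\tau_L$. This is the stability interval $3-2\sqrt2<\tau_L/\tau_E<3+2\sqrt2$ of \cite{Williams03}.

\section{Summary}\label{sec.summary}

The moment relations of Williams, Leen, and Roberts are the binomial expansion of $\m{(w+\Delta)^q}=\m{w^q}$. Their leading part is the operator $A=Cw\cdot\nabla$. The eigenvalues of $A$ give an exact criterion for solvability at every order. The inverse of $A$ gives all the central moments, and the covariance integral is its quadratic case. For homogeneous parameters, Parseval's identity evaluates that integral.

The stationarity identity alone, as used in \cite{Yaida}, removes the need for characteristic functions. Working with $A$ also removes the separate calculation of the covariance equation, the two matrix theorems, and the assumption about polynomial relations. Only moments up to the order in question need be finite.

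The two approximations made in \cite{WLR} in analyzing the walk, the neglect of the tails and the constancy of the mean gain, are controlled by the inequalities in (I), (II), and (IV). As in \cite{WLR}, the statements about equilibria are conditional: we have not shown that a confined equilibrium exists in general. We have shown that if $C$ is stable and the mean potential lies strictly inside the linear range, a slowly learning walk started at the mean reproduces the predicted moments over long times, to any order in the learning rate.

\end{document}
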